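# An envelope identity applied to profile likelihood estimation in a mixture of semiparametric models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficiency of a profile likelihood estimator is usually derived from two conditions: a Donsker condition on the scores, and a rate or no-bias condition on the estimated nuisance parameter. We show that when the nuisance parameter is profiled out by maximization, the two conditions control the same remainder. The Donsker condition is therefore sufficient without any rate. An integrated no-bias condition is sufficient without any Donsker class, and for Lipschitz scores it is also necessary in root-$n$ neighborhoods. The remainder is asymptotically nonrandom. Hence, if the observed information is consistent, the estimator is asymptotically normal with the efficient variance about a nonrandom center even when both conditions fail. We apply the results to a joint mixture model with up to $o(n/\log n)$ nuisance parameters.

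**Keywords:** Donsker class; efficiency; envelope theorem; joint model; mixture model; no-bias condition; profile likelihood; semiparametric model.

## 1. Introduction

This paper studies which conditions are needed for asymptotic normality of the profile likelihood estimator in a mixture of semiparametric models. Hirose and Liu (2018, Theorem 2.2) obtained efficiency without a second derivative of the density, using a "statistical generalized derivative". They assume a Donsker class of scores, a Lipschitz score and an $n^{-1/3}$ rate for the nuisance estimator. They also assume that the fitted density is Lipschitz in the empirical distribution function, which forces it to converge at rate $n^{-1/2}$.

Our method rests on an exact identity (Theorem 2.1). It writes the remainder of the profile score in two ways, once as an empirical process term alone and once as a bias term alone. It also yields a generalized derivative that needs neither a rate nor a Donsker class (Theorem 2.2). For a consistent profile score, the main result (Theorem 2.3) then says the following.

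* Any **one** of a Donsker condition, an integrated no-bias condition and a leave-one-out stability condition gives efficiency and the Wilks theorem.
* The integrated no-bias condition is the weakest of the three. For Lipschitz scores it is locally necessary.
* With **none** of the three, a Hölder score and consistent observed information still give asymptotic normality with the efficient variance. Only the centering can be wrong.

We require the nuisance estimator to be the maximizer, whereas Hirose and Liu allow other plug-in estimators. An example shows that the theorem fails without this requirement. Section 3 applies the results to a joint model.

Earlier general theorems control the two remainders separately. This is the case in Severini and Wong (1992), van der Vaart (1998, Theorem 25.54), Murphy and van der Vaart (2000) and Hirose (2011, 2016). Chernozhukov et al. (2018) replace the Donsker condition by sample splitting, and Chen, Syrgkanis and Austern (2022) replace it by stability. Both keep a rate condition of the $n^{-1/4}$ type. Andresen and Spokoiny (2014) restrict the dimension instead. Lee, Stoltenberg and Mykland (2025) avoid empirical processes by expanding a concave profile likelihood under contiguous sieve models.

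Our tools have precedents. The integral envelope theorem is in Milgrom and Segal (2002). Newey (1994) used the envelope property at the true distribution to show that profiling leaves the influence function unchanged. Del Barrio and Loubes (2019) linearized an optimal value about its mean by concentration, in optimal transport. The bias of the profile score was studied by McCullagh and Tibshirani (1990). To our knowledge, identity (3) and the three conclusions above are new.

## 2. Mixture of semiparametric models and the envelope identity

Let $X_1,\dots,X_n$ be iid with density
$$p(x;\theta,\eta)=\sum_{r=1}^R\pi_r\,p_r(x;\theta_r,\eta_r).\tag{1}$$
The parameter of interest is $\theta=(\theta_1,\dots,\theta_R)\in\mathbb R^m$. The nuisance parameter $\eta$ collects the $\eta_r$ and, unless they are known, the $\pi_r$. The case $R=1$ is a general semiparametric model.

Let $P$ be the true law, $\theta_0$ the true value and $F_n$ the empirical distribution. We write $Qf=\int f\,dQ$, $\|\cdot\|$ for the $L_2(P)$ norm, and $|Q|$ for the variation measure of a signed measure $Q$. Measurability is assumed throughout. Let $\tilde\ell$ be the efficient score, and put
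$$\tilde I=P\tilde\ell\tilde\ell^T,\qquad Z_n=\sqrt n\,F_n\tilde\ell .$$

**The profile likelihood and its score.** Let $\hat\eta_{\theta,F}$ maximize $F\log p(\cdot;\theta,\eta)$ over a set $H_n$, which may be fixed or a sieve. Define
$$\ell_{\theta,F}=\log p(\cdot;\theta,\hat\eta_{\theta,F}),\quad \phi_{\theta,F}=\frac{\partial}{\partial\theta}\ell_{\theta,F},\quad L_n(\theta)=nF_n\ell_{\theta,F_n},\quad S_n(\theta)=F_n\phi_{\theta,F_n}.$$
The derivative is the total derivative, including the dependence of $\hat\eta_{\theta,F}$ on $\theta$.

### 2.1. Generalized derivative and asymptotic normality of the estimator

Let $\Theta_n$ be the open ball of radius $\delta_n$ about $\theta_0$, where $\delta_n\to0$ and $\sqrt n\delta_n\to\infty$. Every consistent estimator lies in such balls with probability tending to one. Put $r_n(\theta)=n^{-1/2}+|\theta-\theta_0|$.

Let $\mathcal C_n$ be a nonrandom convex set of distributions, and let $\Omega_n=\{F_n\in\mathcal C_n\}$. Statistics are considered on this event.

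**Assumptions.**

**(A1)** For $\theta\in\Theta_n$ and $F,G\in\mathcal C_n$, the function $\ell_{\theta,G}$ is $F$-integrable and $F\ell_{\theta,F}\ge F\ell_{\theta,G}$. For every $x$, $\ell_{\theta,F}(x)$ is continuously differentiable in $\theta$, and $\phi_{\theta,F}(x)$ is continuous along line segments in $\mathcal C_n$.

**(A2)** $\Pr(\Omega_n)\to1$, and there are nonrandom functions $e_n$ with $\|e_n\|\to0$ such that
$$|\phi_{\theta,F}-\tilde\ell|\le e_n\qquad(\theta\in\Theta_n,\ F\in\mathcal C_n).$$
The function $|\tilde\ell|+e_n$ is integrable under each $F\in\mathcal C_n$.

**(A3)** $\tilde I$ is invertible.

**(A4)** There is a submodel $P_\theta=P_{\theta,\eta_\theta}$ with $P_{\theta_0}=P$ such that, uniformly in $\theta\in\Theta_n$,
$$P_\theta\in\mathcal C_n,\qquad P_\theta^n(\Omega_n)\to1,\qquad P_\theta\phi_{\theta,P_\theta}=0,$$
$$P_\theta\tilde\ell=\tilde I(\theta-\theta_0)+o(|\theta-\theta_0|),\qquad \int e_n\,d|P_\theta-P|=o(|\theta-\theta_0|).$$

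Condition (A2) asks for consistency of the score, with no rate. The submodel in (A4) need not be least favorable, and $\eta_\theta$ may be the true $\eta$. If $\eta_\theta\in H_n$, the equation $P_\theta\phi_{\theta,P_\theta}=0$ follows from the information inequality. The last two relations hold if the density of $P_\theta$ is differentiable at $\theta_0$ and $|dP_\theta/dP-1|\le M_0|\theta-\theta_0|$ with $\|M_0\|<\infty$. This follows from dominated convergence and the Cauchy–Schwarz inequality.

For some statements about roots of the score we also use the following condition, where $0<\alpha\le1$.

**(H$_\alpha$)** $|\phi_{\theta,F}-\phi_{\theta',F}|\le M|\theta-\theta'|^\alpha$ for $\theta,\theta'\in\Theta_n$ and $F\in\mathcal C_n$, where $\|M\|<\infty$.

**Theorem 2.1 (Envelope identity).** *Suppose (A1) and (A2). For $\theta\in\Theta_n$ and $F,G\in\mathcal C_n$,*
$$G\phi_{\theta,G}-F\phi_{\theta,F}=\int_0^1(G-F)\,\phi_{\theta,F+s(G-F)}\,ds.\tag{2}$$
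*Suppose also (A4), and write $\phi_s^\theta=\phi_{\theta,P_\theta+s(F_n-P_\theta)}$. On $\Omega_n$, the remainder $R_n(\theta)=S_n(\theta)-F_n\phi_{\theta,P_\theta}$ satisfies*
$$R_n(\theta)=\int_0^1(F_n-P_\theta)(\phi^\theta_s-\phi^\theta_0)\,ds=-\int_0^1\frac{P_\theta\phi^\theta_s}{s^2}\,ds.\tag{3}$$
*The last integral converges as an improper integral at $0$.*

**Proof.** Put $Q_s=F+s(G-F)$ and $v_\theta(s)=Q_s\ell_{\theta,Q_s}$. By (A1),
$$v_\theta(u)\ge Q_u\ell_{\theta,Q_s}=v_\theta(s)+(u-s)(G-F)\ell_{\theta,Q_s}.$$
Thus $v_\theta$ is convex, with subgradient $(G-F)\ell_{\theta,Q_s}$ at $s$. For $0<a<b<1$ it follows that
$$v_\theta(b)-v_\theta(a)=\int_a^b(G-F)\ell_{\theta,Q_s}\,ds.$$
Difference quotients in $\theta$ are dominated by $|\tilde\ell|+e_n$, so we may differentiate under the integrals. Letting $a\downarrow0$ and $b\uparrow1$ gives (2).

Now take $F=P_\theta$ and $G=F_n$, and let $g(s)=Q_s\phi^\theta_s$. Then $g(0)=0$. By (2), $g$ has the continuous derivative $g'(s)=(F_n-P_\theta)\phi_s^\theta$ on $[0,1]$. Hence $R_n(\theta)=g(1)-g'(0)$, which is the first integral in (3).

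By the definition of $Q_s$, we also have $g(s)=P_\theta\phi_s^\theta+sg'(s)$. Therefore
$$\frac{d}{ds}\frac{g(s)}s=-\frac{P_\theta\phi_s^\theta}{s^2}.$$
Integrate over $[a,1]$ and use $g(a)/a\to g'(0)$ as $a\downarrow 0$. ∎

**Note.** Theorems 2.2 and 2.3 use the inequality in (A1) only through Theorem 2.1. The proof above needs it only between interior points of a segment, and is unchanged if a function free of $\theta$ is added to each $\ell_{\theta,Q_s}$. This allows likelihoods in which a hazard is replaced by its jumps, as in the Cox model. Interior points of a segment are mutually absolutely continuous, so one dominating measure serves for all of them, and changing that measure adds a function free of $\theta$.

The next theorem shows that the remainder is asymptotically nonrandom. It also identifies the slope $-\tilde I$ without differentiating the score.

**Theorem 2.2 (Generalized derivative).** *Suppose (A1) and (A2). There are nonrandom continuous functions $\beta_n$ on $\Theta_n$ with the following properties.*

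*(a) Along every nonrandom sequence $\theta=\theta_n\in\Theta_n$,*
$$S_n(\theta)=F_n\tilde\ell-\tilde I(\theta-\theta_0)+\beta_n(\theta)+o_P(n^{-1/2}).\tag{4}$$
*Under (H$_\alpha$), this holds uniformly on $\Theta_n$.*

*(b) Uniformly in $\theta=\theta_0+h/\sqrt n\in\Theta_n$,*
$$L_n(\theta)-L_n(\theta_0)=h^TZ_n-\tfrac12h^T\tilde Ih+\sqrt n\int_0^1h^T\beta_n\Big(\theta_0+\frac{th}{\sqrt n}\Big)dt+o_P\{(1+|h|)^2\}.\tag{5}$$

*(c) Suppose also (A4). If $\theta_n\in\Theta_n$ is nonrandom and the sample is drawn from $P_{\theta_n}$, then*
$$R_n(\theta_n)=\beta_n(\theta_n)+o_P\{r_n(\theta_n)\}.$$

**Proof.** Let $U(\theta,F)=F(\phi_{\theta,F}-\tilde\ell)$. By (2),
$$U(\theta,G)-U(\theta,F)=\int_0^1(G-F)(\phi_{\theta,F+s(G-F)}-\tilde\ell)\,ds.\tag{6}$$
The right side has norm at most $\int e_n\,d|G-F|$. For samples $x,y$ with empirical distributions $F_x,F_y$, and a function $a\ge0$, put
$$D_a(x,y)=\sum_{i:\,x_i\ne y_i}\{a(x_i)+a(y_i)\}.$$
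If $F_x,F_y\in\mathcal C_n$, then
$$n|U(\theta,F_x)-U(\theta,F_y)|\le D_{e_n}(x,y).\tag{7}$$
Define
$$\mu_n(\theta)=E\{U(\theta,F_n)\mid\Omega_n\},\qquad \beta_n(\theta)=\mu_n(\theta)+\tilde I(\theta-\theta_0).$$
These functions are continuous by dominated convergence, since $|U(\theta,F_n)|\le F_ne_n$.

(a) Apply the lemma in Appendix 1 to each coordinate of $nU(\theta_n,F_n)$, regarded as a process constant in its index. By (7),
$$U(\theta_n,F_n)-\mu_n(\theta_n)=O_P(n^{-1/2}\|e_n\|),$$
which is (4). Under (H$_\alpha$), subtract (6) at $\theta'$ from (6) at $\theta$. This shows that the lemma applies to the whole process $nU(\theta,F_n)$ on $\Theta_n$, with $a=e_n+\delta_n^\alpha M$. Since $\|a\|\to0$, (4) is uniform.

(b) The function $V(\theta,F)=F\{\ell_{\theta,F}-\ell_{\theta_0,F}-(\theta-\theta_0)^T\tilde\ell\}$ vanishes at $\theta_0$ and has gradient $U(\theta,F)$. By (7), the lemma applies to $nV(\theta,F_n)$ on the ball of radius $\delta\le\delta_n$ about $\theta_0$, with $\alpha=1$ and $a=\delta e_n$. Taking $\delta=\min(2^jn^{-1/2},\delta_n)$ for $j\ge0$ gives
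$$E\Big[\sup_{\theta\in\Theta_n,\,|h|<2^j}n\big|V(\theta,F_n)-E\{V(\theta,F_n)\mid\Omega_n\}\big|\ \Big|\ \Omega_n\Big]\le C2^j\|e_n\|.$$
On the shell $2^{j-1}\le|h|<2^j$ we have $(1+|h|)^2\ge4^{j-1}$. Summing over $j$ shows that the centered process, divided by $(1+|h|)^2$, has supremum $O_P(\|e_n\|)$. By Fubini's theorem, the conditional mean of $nV(\theta,F_n)$ is the sum of the second and third terms on the right of (5).

(c) Take iid pairs $(X_i,X_i^*)$ from a maximal coupling of $P$ and $P_{\theta_n}$. Both empirical distributions lie in $\mathcal C_n$ with probability tending to one. Moreover,
$$n^{-1}ED_{e_n}(X,X^*)=\int e_n\,d|P_{\theta_n}-P|=o(r_n),$$
where $r_n=r_n(\theta_n)$. Let $f=\phi_{\theta_n,P_{\theta_n}}-\tilde\ell$, so that $|f|\le e_n$. The remainder computed from $X^*$ is
$$\begin{aligned}U(\theta_n,F_{X^*})-F_{X^*}f&=U(\theta_n,F_X)-F_Xf+o_P(r_n)\\&=\mu_n(\theta_n)-Pf+o_P(r_n).\end{aligned}$$
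The first equality uses (7). The second uses (a) and Chebyshev's inequality. Finally, by (A4),
$$Pf=P_{\theta_n}f+o(r_n)=-P_{\theta_n}\tilde\ell+o(r_n)=-\tilde I(\theta_n-\theta_0)+o(r_n).\qquad∎$$

**Main result: asymptotic linearity of the estimator.** Consider estimators $\hat\theta_n$ that lie in $\Theta_n$ with probability tending to one. We call $\hat\theta_n$

* a *maximizer* if $L_n(\hat\theta_n)\ge\sup_{\Theta_n}L_n-o_P(1)$;
* a *root* if $S_n(\hat\theta_n)=o_P(n^{-1/2})$;
* *efficient* if $\sqrt n(\hat\theta_n-\theta_0)=\tilde I^{-1}Z_n+o_P(1)$.

The three alternative conditions are as follows.

**(D)** *Donsker.* The functions $\phi_{\theta,F}$, for $\theta\in\Theta_n$, $F\in\mathcal C_n$ and all large $n$, belong to one $P$-Donsker class.

**(N)** *Integrated no-bias.* For every nonrandom $\theta_n\in\Theta_n$, when the sample is drawn from $P_{\theta_n}$,
$$\int_0^1s^{-2}P_{\theta_n}\phi_s^{\theta_n}\,ds=o_P\{r_n(\theta_n)\}.$$

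**(L)** *Leave-one-out stability.* Let $F_n'$ and $\Omega_n'$ be obtained by replacing $X_1$ with an independent copy. Then $\Pr(\Omega_n^c)=O(1/n)$ and, uniformly in $\theta\in\Theta_n$ and $s\in[0,1]$,
$$E\big[\,|\phi_{\theta,P+s(F_n-P)}(X_1)-\phi_{\theta,P+s(F_n'-P)}(X_1)|\,1_{\Omega_n\cap\Omega_n'}\big]=o(n^{-1/2}).$$

When none of them is assumed, we use consistency of the observed information in a finite difference form.

**(C)** For all nonrandom $\theta_n,\theta_n'\in\Theta_n$,
$$S_n(\theta_n)-S_n(\theta_n')=-\tilde I(\theta_n-\theta_n')+o_P(n^{-1/2}+|\theta_n-\theta_n'|).$$

**Theorem 2.3.** *Suppose (A1)–(A3).*

*(a) Suppose (A4) and any one of (D), (N), (L). Then every maximizer is efficient, and*
$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,\tilde I^{-1}),\qquad 2\{L_n(\hat\theta_n)-L_n(\theta_0)\}\xrightarrow{d}\chi^2_m.$$
*Every root is also efficient, provided (D) or (H$_\alpha$) holds.*

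*(b) Suppose (A4). Each of (D) and (L) implies (N), and (N) is equivalent to*
$$\sup_{\theta\in\Theta_n}|\beta_n(\theta)|/r_n(\theta)\to0.\tag{8}$$
*If (H$_1$) holds and an efficient root exists, then (N) holds for all sequences $\theta_n=\theta_0+O(n^{-1/2})$.*

*(c) Suppose (H$_\alpha$) and (C). For every root there are nonrandom $\theta_n^*$ such that*
$$\sqrt n(\hat\theta_n-\theta_n^*)=\tilde I^{-1}Z_n+o_P(1)\xrightarrow{d}N(0,\tilde I^{-1}),\tag{9}$$
$$\theta_n^*-\theta_0=\tilde I^{-1}\beta_n(\theta_0)+o\{|\beta_n(\theta_0)|+n^{-1/2}\}.\tag{10}$$
*In particular, the root is efficient if and only if $\sqrt n\beta_n(\theta_0)\to0$.*

*(d) For any $\hat\theta_n\in\Theta_n$, $F_n(\phi_{\hat\theta_n,F_n}\phi_{\hat\theta_n,F_n}^T)\to\tilde I$ in probability.*

**Proof.** We begin with (b). The equivalence of (N) and (8) follows from (3) and Theorem 2.2(c).

For the other two conditions, put $f_s=\phi_{\theta,P+s(F_n-P)}-\tilde\ell$ and $T_n(\theta)=\int_0^1(F_n-P)f_s\,ds$. Apply (6) from $P_\theta$ to $P$, and then from $P$ to $F_n$. Since $U(\theta,P_\theta)=-P_\theta\tilde\ell$, condition (A4) gives
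$$S_n(\theta)=F_n\tilde\ell-\tilde I(\theta-\theta_0)+T_n(\theta)+o(|\theta-\theta_0|).\tag{11}$$
The last term is nonrandom and uniform on $\Theta_n$.

Under (D), asymptotic equicontinuity and $\|f_s\|\le\|e_n\|$ give $\sup_{\Theta_n}|T_n|=o_P(n^{-1/2})$. Comparing (11) with (4) along arbitrary sequences proves (8).

Under (L), note first that (11) gives $\beta_n(\theta)=E\{T_n(\theta)\mid\Omega_n\}+o(|\theta-\theta_0|)$. Define $f_s'$ as $f_s$ with $F_n'$ in place of $F_n$. Exchanging $X_1$ with its copy shows that
$$E\{1_{\Omega_n}(F_n-P)f_s\}=E\{f_s(X_1)1_{\Omega_n}-f_s'(X_1)1_{\Omega_n'}\}.$$
The event $\Omega_n\cap\Omega_n'$ contributes $o(n^{-1/2})$. The rest is at most $\|e_n\|\{2\Pr(\Omega_n^c)\}^{1/2}=o(n^{-1/2})$. So (8) holds again.

For necessity, let $b_n(h)=\sqrt n\beta_n(\theta_0+h/\sqrt n)$ and $\hat h=\sqrt n(\hat\theta_n-\theta_0)$. By (H$_1$), the $b_n$ have a common Lipschitz constant. For an efficient root, the uniform version of (4) gives $b_n(\hat h)\to0$ in probability. Suppose that $|b_n(h_n)|\ge\epsilon$ along a subsequence with $h_n\to h$. Then $|b_n|\ge\epsilon/2$ on a fixed ball about $h$, eventually along that subsequence. This is impossible, because $\hat h$ has a nondegenerate normal limit. Thus $b_n\to0$ uniformly on bounded sets, and Theorem 2.2(c) and (3) give the claim.

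(a) By (b), (8) holds, so (5) becomes
$$L_n(\theta)-L_n(\theta_0)=h^TZ_n-\tfrac12h^T\tilde Ih+o_P\{(1+|h|)^2\}.$$
Comparing a maximizer with $h=0$ gives $\hat h=O_P(1)$. Comparing it with $h=\tilde I^{-1}Z_n$ then gives
$$(\hat h-\tilde I^{-1}Z_n)^T\tilde I(\hat h-\tilde I^{-1}Z_n)\le o_P(1).$$
This proves efficiency. The likelihood ratio statistic is therefore $Z_n^T\tilde I^{-1}Z_n+o_P(1)$.

For a root, use (11) under (D), or (4) and (8) under (H$_\alpha$). In both cases $Z_n-\tilde I\hat h=o_P(1+|\hat h|)$, which gives efficiency.

(c) By (4) and (C), there are $\kappa_n\to0$ such that
$$|\beta_n(\theta)-\beta_n(\theta')|\le\kappa_n(n^{-1/2}+|\theta-\theta'|)\qquad(\theta,\theta'\in\Theta_n).\tag{12}$$
The uniform version of (4) gives $\mu_n(\hat\theta_n)=-F_n\tilde\ell+o_P(n^{-1/2})$. Since $\mu_n$ is nonrandom, there are nonrandom $t_n\in\Theta_n$ with $\mu_n(t_n)=O(n^{-1/2})$. By (12),
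$$\tilde I(\hat\theta_n-t_n)=\mu_n(t_n)+F_n\tilde\ell+o_P(n^{-1/2}+|\hat\theta_n-t_n|).$$
Hence $\hat\theta_n-t_n=O_P(n^{-1/2})$, and (9) holds with
$$\theta_n^*=t_n+\tilde I^{-1}\mu_n(t_n)=\theta_0+\tilde I^{-1}\beta_n(t_n).$$
This also shows that $|t_n-\theta_0|=O(n^{-1/2}+|\beta_n(t_n)|)$. Applying (12) to $t_n$ and $\theta_0$ gives (10).

(d) The estimator differs from $F_n\tilde\ell\tilde\ell^T$ by at most $F_n(2e_n|\tilde\ell|+e_n^2)$, whose mean tends to zero. ∎

**Note (the theorem of Hirose and Liu).** Assume their conditions (R1)–(R4) with the cube-root rates deleted. Let $\hat\eta_{\theta,F}$ be the maximizer, and let it be continuous in $(\theta,F)$. Take $\eta_\theta=\hat\eta_{\theta,P}$. Let $\mathcal C_n$ consist of the finite mixtures of point masses and laws $P_\theta$ whose distribution functions are uniformly within $\delta_n^{1/2}$ of the true one. Their Lipschitz bound on the score gives (A2), and their bound on the density gives (A4). The Donsker property used in their proof is (D). Part (a) thus gives their conclusion with no rate.

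**Note (checking (N) by a rate).** The term $P_\theta\phi^\theta_s$ is the usual second-order bias, evaluated after the sampling error has been shrunk by the factor $s$. Condition (N) holds if this term is bounded by $s^{1+a}\rho_n^2$, with $a>0$ and $\rho_n=o_P(n^{-1/4})$.

A rate for the actual estimator can also suffice. Put $k(s)=P_\theta(\ell_{\theta,P_\theta}-\ell_{\theta,Q_s})$, where $Q_s=P_\theta+s(F_n-P_\theta)$. Suppose the bias is bounded by this Kullback–Leibler loss: $|P_\theta\phi_s^\theta|\le Ck(s)$. The function $w(s)=Q_s(\ell_{\theta,Q_s}-\ell_{\theta,P_\theta})$ is nonnegative, and the proof of Theorem 2.1 gives $(w/s)'=k/s^2$ almost everywhere. So (3) yields
$$|R_n(\theta)|\le Cw(1)=C\,F_n(\ell_{\theta,F_n}-\ell_{\theta,P_\theta}).$$
Then (N) holds whenever fitting the nuisance parameter raises the log likelihood by $o_P(\sqrt n)$ under $P_{\theta_n}$.

**Note (maximization is needed).** Let $X\sim N_2((\theta+\eta^2,\eta)^T,I)$, with true values $\theta=\eta=0$. Use the plug-in $\hat\eta_{\theta,F}=|Fx_2|^{1/2}$, so that $\phi_{\theta,F}=x_1-\theta-|Fx_2|$. Let $\mathcal C_n$ be the set of $F$ with finite second moments and $|Fx_2|\le n^{-1/4}$. Conditions (A2)–(A4), (D), (L), (H$_1$) and (C) all hold, and only the inequality in (A1) fails. The root is $F_nx_1-|F_nx_2|$, which is not asymptotically normal about any center.

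## 3. Joint mixture model of survival and longitudinal ordered data

Let $Y$ be a subject's vector of ordinal responses, with values in a finite set $\mathcal Y$. Let $W$ be the survival record, such as an observed time and a censoring indicator. Hirose and Liu link the survival laws of the classes by a Cox model. Here we leave those laws unspecified:
$$p(y,w)=\sum_{r=1}^R\pi_r\,g_r(y;\theta)f_r(w).$$
The $g_r$ may come, for example, from an ordered stereotype model.

Let $\Gamma_\theta$ be the matrix with columns $g_r(\cdot;\theta)$. Let $q(w)$ be the true vector of class probabilities given $W=w$. The law of $Y$ given $W=w$ is then $v(w)=\Gamma_{\theta_0}q(w)$. We assume:

**(J)** The $g_r$ are positive and have Lipschitz gradients near $\theta_0$. The matrix $\Gamma_{\theta_0}$ has rank $R$, $q_r(w)\ge c>0$ for all $r$ and $w$, and $\tilde I$ is invertible.

This requires no second derivative in $\theta$ and no smoothness of the $f_r$.

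### 3.1. Estimation procedure

Model each $f_r$ as a histogram on a nonrandom partition $A_1,\dots,A_K$, where $K=K_n$. We require
$$\Pr(W\in A_j)\ge c/K,\qquad K\log n=o(n),\qquad E\{q(W)\mid\text{cell of }W\}\xrightarrow{P}q(W).\tag{13}$$

For a vector $v$ and a function $f$ on $\mathcal Y$, write $v[f]=\sum_yv(y)f(y)$. Let $v_j(F)$ be the law of $Y$ given $W\in A_j$ under $F$, and put $v_j=v_j(P)$. Let $\hat q(\theta,v)$ maximize $v[\log\Gamma_\theta q]$ over the simplex. This is the usual EM problem for mixture weights. Up to a term free of $\theta$,
$$\ell_{\theta,F}(y,w)=\log\{\Gamma_\theta\hat q(\theta,v_j(F))\}(y),\qquad w\in A_j.$$

### 3.2. Asymptotic normality of the estimator

**Theorem 3.1.** *Suppose (J) and (13). Consistent roots exist, and each satisfies (9) with*
$$\theta_n^*-\theta_0=O(K^2/n^2)+o(n^{-1/2}).$$
*They are therefore efficient if $K=o(n^{3/4})$. There is a model satisfying (J) in which, for equiprobable cells, they are efficient only if $K=o(n^{3/4})$.*

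The cell estimates have errors of order $(K/n)^{1/2}$. Thus efficiency holds at any nuisance rate faster than $n^{-1/8}$. Normality with the efficient variance holds even at logarithmic rates.

The cells are strata, and related expansions for stratified models appear in Sartori (2003) and Li, Lindsay and Waterman (2003). Theorem 2.3(c) does not need independent strata, as the next result shows.

**Theorem 3.2.** *Suppose (J), with $g_r$ twice continuously differentiable. Let $W$ have a density on $[0,1]$ bounded away from $0$ and $\infty$, and let $q$ be continuous. Model $q$ by $\sum_{j\le K}c_jB_j$, where the $c_j$ lie in the simplex and the $B_j$ are B-splines of fixed order with equally spaced knots. If $K\to\infty$ and $K\log n=o(n)$, then consistent roots exist and each satisfies (9).*

Theorem 3.2 is proved in Appendix 3.

#### 3.2.1. Checking conditions

We prove Theorem 3.1. The sequence $\delta_n$ is arbitrary.

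**The cell score.** Let $V_0=\{\Gamma_{\theta_0}q:\sum_rq_r=1,\ \min_r q_r\ge c\}$. For $(\Gamma,v)$ near the compact set $\{\Gamma_{\theta_0}\}\times V_0$, the function $q\mapsto v[\log\Gamma q]$ is strictly concave. By the implicit function theorem its maximizer is interior and infinitely differentiable in $(\Gamma,v)$. Hence
$$k_{\theta,v}=\frac{\partial}{\partial\theta}\log\Gamma_\theta\hat q(\theta,v)$$
and its derivatives in $v$ are bounded and Lipschitz in $\theta$, for $(\theta,v)$ near $\{\theta_0\}\times V_0$. On $A_j$ we have $\phi_{\theta,F}=k_{\theta,v_j(F)}$. The fitted law $u_\theta=\Gamma_\theta\hat q(\theta,v)$ has mass one, so
$$u_\theta[k_{\theta,v}]=0.\tag{14}$$

Let $v\in V_0$ and $\sum_rd_r=0$. Differentiating the stationarity equation $v[\Gamma_\theta d/u_\theta]=0$ at $\theta_0$ shows that $k_{\theta_0,v}$ is orthogonal in $L_2(v)$ to the nuisance score $\Gamma_{\theta_0}d/v$. It has mean zero by (14), and it differs from the ordinary score by a nuisance score of this form. Therefore $\tilde\ell(y,w)=k_{\theta_0,v(w)}(y)$.

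**Conditions (A1), (A2) and (H$_1$).** Put $\gamma_n=\{\delta_n+(K\log n/n)^{1/2}\}^{1/2}$. Let $\mathcal C_n$ consist of the $F$ that charge every cell and satisfy
$$\max_{j,y}|v_j(F)(y)-v_j(y)|\le\gamma_n .$$
After multiplication by the cell probabilities these constraints are linear in $F$, so $\mathcal C_n$ is convex. Conditions (A1) and (H$_1$) follow from the preceding paragraphs.

Let $N_j$ be the cell counts. By Chernoff's bound, $\min_jN_j\ge cn/(2K)$ with probability tending to one. Hoeffding's inequality and a union bound then give $\Pr(\Omega_n)\to1$. By (13), condition (A2) holds with $e_n=C\{\gamma_n+|v_j-v(w)|\}$ on $A_j$.

**Condition (A4).** Keep $\pi$ and the $f_r$ at their true values. Then $|dP_\theta/dP-1|\le C|\theta-\theta_0|$, and the law of $W$ does not depend on $\theta$. Since $\delta_n=o(\gamma_n)$, we have $P_\theta\in\mathcal C_n$, and the same concentration bounds give $P_\theta^n(\Omega_n)\to1$ uniformly. The law $v_j(P_\theta)=\Gamma_\theta E\{q(W)\mid W\in A_j\}$ is fitted exactly at $\theta$. So (14) gives $P_\theta\phi_{\theta,P_\theta}=0$.

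**Condition (C).** Put $\sigma(\theta,v)=v[k_{\theta,v}]$, so that $S_n(\theta)=\sum_j(N_j/n)\sigma(\theta,v_j(F_n))$. The derivative $\partial_v\sigma$ is Lipschitz in $\theta$. Replacing $v_j(F_n)$ by $v_j$ therefore changes $S_n(\theta)-S_n(\theta')$ by $O(\gamma_n|\theta-\theta'|)$.

For $v=v_j$ we have $u_{\theta_0}=v$. Using (14) in the manner of Hirose and Liu,
$$\begin{aligned}\sigma(\theta,v)-\sigma(\theta',v)&=(u_{\theta'}-u_\theta)[k_{\theta,v}]+(v-u_{\theta'})[k_{\theta,v}-k_{\theta',v}]\\&=-v[k_{\theta_0,v}k_{\theta_0,v}^T](\theta-\theta')+O(\delta_n|\theta-\theta'|).\end{aligned}$$
The average of these matrices with weights $N_j/n$ tends to $\tilde I$, by Chebyshev's inequality and (13). This proves (C).

**Conclusion.** By (4) and (12), $S_n(\theta)=S_n(\theta_0)-\tilde I(\theta-\theta_0)+o_P(\delta_n)$ uniformly on $\Theta_n$. Since $S_n(\theta_0)=o_P(1)$, we can choose $\delta_n$ with $S_n(\theta_0)=o_P(\delta_n)$. With probability tending to one, the gradient of $L_n$ then points inward on the sphere of radius $\delta_n/2$. So $L_n$ has an interior local maximum, and a consistent root exists.

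Theorem 2.3(c) applies to every consistent root. Appendix 2 shows that $\beta_n(\theta_0)=O(K^2/n^2)+o(n^{-1/2})$ and that this order is attained. ∎

## 4. Discussion

For a likelihood profiled by maximization, the derivative of $F\phi_{\theta,F}$ with respect to $F$ is the score $\phi_{\theta,F}$ itself. Consistency of the score therefore controls the random part of the profile likelihood. What remains is the nonrandom function $\beta_n$. Donsker, rate and stability conditions are three ways of showing that it is negligible. Section 3 shows that it can also be negligible through cancellation, at nuisance rates well below $n^{-1/4}$.

Like Hirose and Liu, we assume consistency of the estimator and differentiability of $\theta\mapsto\ell_{\theta,F}$. The method of Murphy and van der Vaart (2000) needs no such differentiability, so our results do not contain theirs. When $\sqrt n\beta_n(\theta_0)$ does not tend to zero, the standard errors from Theorem 2.3(d) still describe the spread of the estimator in (9), but confidence intervals need a correction of the center.

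## Appendix 1: A maximal inequality

**Lemma.** *Let $\Omega$ be a set of samples with $P^n(\Omega)\ge1/2$. Let $B\subset\mathbb R^m$ be a ball with center $t_0$ and radius $\delta$. Suppose the real functions $\xi_t(x)$ are continuous in $t\in B$ and, for all $x,y\in\Omega$ and $t,u\in B$,*
$$|\xi_{t_0}(x)-\xi_{t_0}(y)|\le D_a(x,y),$$
$$|(\xi_t-\xi_u)(x)-(\xi_t-\xi_u)(y)|\le(|t-u|/\delta)^\alpha D_a(x,y),$$
*where $\|a\|<\infty$. Then, with $C$ depending only on $m$ and $\alpha$,*
$$E\Big[\sup_{t\in B}|\xi_t-E(\xi_t\mid\Omega)|\ \Big|\ \Omega\Big]\le C\sqrt n\,\|a\|.$$

**Proof.** Comparison with one fixed $y\in\Omega$ shows that $\xi_t$ is integrable on $\Omega$. Let $X,X'$ be independent samples and let $\epsilon$ be uniform on $\{-1,1\}^n$. Let $X^\epsilon$ have coordinate $X_i$ if $\epsilon_i=1$, and $X_i'$ otherwise. Then $(X^\epsilon,X^{-\epsilon})$ has the law of $(X,X')$.

Put $\Sigma=\{\epsilon:X^\epsilon,X^{-\epsilon}\in\Omega\}$ and
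$$\zeta_t=\{\xi_t(X^\epsilon)-\xi_t(X^{-\epsilon})\}1_\Sigma(\epsilon).$$
By Jensen's inequality, the expectation in the lemma is at most $4E\sup_t|\zeta_t|$.

Fix $X,X'$. Put $c_i=a(X_i)+a(X_i')$, $c^2=\sum_ic_i^2$ and $d(\epsilon,\tau)=\sum_ic_i1\{\epsilon_i\ne\tau_i\}$. We may assume that $\Sigma$ is nonempty and $c>0$. A function $f$ that is 1-Lipschitz for $d$ on $\Sigma$ has the 1-Lipschitz extension
$$\bar f(\epsilon)=\min_{\tau\in\Sigma}\{f(\tau)+d(\epsilon,\tau)\}.$$
The variable $\bar f(\epsilon)-\bar f(-\epsilon)$ has mean zero and changes by at most $2c_i$ when $\epsilon_i$ is flipped. Since $\Sigma=-\Sigma$, the bounded differences inequality gives
$$\Pr_\epsilon\{|f(\epsilon)-f(-\epsilon)|1_\Sigma>z\}\le2\exp\{-z^2/(2c^2)\}.$$

Apply this to $\xi_{t_0}$ and to the normalized increments of $\xi$. We obtain $E_\epsilon|\zeta_{t_0}|\le Cc$, and $\zeta$ is sub-Gaussian for the metric $c(|t-u|/\delta)^\alpha$. The expected supremum of such a process is at most $E_\epsilon|\zeta_{t_0}|$ plus a constant times the entropy integral (van der Vaart and Wellner, 1996, Corollary 2.2.8). Here that integral is at most $C(m,\alpha)c$. Finally, $Ec\le2\sqrt n\|a\|$. ∎

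## Appendix 2: The bias in Theorem 3.1

Fix one coordinate of the score. For $v\in V_0$, write $k=k_{\theta_0,v}$ and
$$\rho_v(z)=\sigma(\theta_0,v+z)-z[k],$$
where $z$ has total mass zero. Then $R_n(\theta_0)=\sum_j(N_j/n)\rho_{v_j}(z_j)$, with $z_j=v_j(F_n)-v_j$. Given the counts, the $z_j$ are independent centered multinomial frequencies.

**Cancellation of the leading term.** Parametrize the mixtures $\Gamma_{\theta_0}q$ as $v(1+t^Ta)$, where $v[a]=0$ and $v[aa^T]=I$. The fitted value $t=t(z)$ solves
$$(v+z)\Big[\frac a{1+t^Ta}\Big]=0,\tag{15}$$
so $t=z[a]+O(|z|^2)$.

At fixed $q$, the $\theta$-derivative of $\Gamma_\theta q$ is affine in $t$ and has mass zero. By (15), linear combinations of $a$ can be removed from the numerator of the score. Hence
$$\sigma(\theta_0,v+z)=(v+z)\Big[\frac{k+t^Tb}{1+t^Ta}\Big]\tag{16}$$
for a function $b$ with $v[b]=0$ and $v[ba^T]=0$. Recall that $v[k]=0$ and $v[ka]=0$. Expanding (16) gives
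$$\rho_v(z)=z[a]^Tz[b]-z[a]^Tz[ka]+z[a]^Tv[kaa^T]z[a]+O(|z|^3).$$
In a cell with $N$ observations, the quadratic part has mean
$$N^{-1}\{v[a^Tb]-v[k|a|^2]+v[k|a|^2]\}=0.$$
The same cancellation is familiar for empirical likelihood (Newey and Smith, 2004).

Let $T_v$ be the Taylor polynomial of $\rho_v$ of degree four. Its cubic and quartic terms have means $O(N^{-2})$. So, uniformly in $v$,
$$ET_v=O(N^{-2}),\qquad \operatorname{Var}T_v=O(N^{-2}),\qquad E|z|^5=O(N^{-5/2}).$$
On $\Omega_n$ the Taylor remainder is at most $C|z_j|^5$. The conditional variance of $\sum_j(N_j/n)T_{v_j}(z_j)$ is $O(K/n^2)=o(1/n)$. Theorem 2.2(c) now gives
$$\beta_n(\theta_0)=\sum_j\frac{N_j}nE\{T_{v_j}(z_j)\mid N_j\}+O_P\{(K/n)^{5/2}\}+o_P(n^{-1/2}).\tag{17}$$
Since $\min_jN_j\ge cn/(2K)$ with probability tending to one, $\beta_n(\theta_0)=O(K^2/n^2)+o(n^{-1/2})$.

**The order is attained.** Let $v$ be uniform on $\mathcal Y=\{-2,\dots,2\}$, and let $a(y)=y/\sqrt2$. Let $k$ be the monic quartic polynomial in $a$ that is orthogonal to $1,a,a^2,a^3$ in $L_2(v)$. Take
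$$g_{1,2}(\cdot;\theta)=v(1\pm a/2+\theta k),\qquad\theta_0=0,\qquad\pi_1=\pi_2=\tfrac12,\qquad f_1=f_2.$$
Then (J) holds, $b=0$, and $\tilde I=\kappa$, where $\kappa=v[k^2]=v[ka^4]>0$.

Put $U_i=z[a^i]$ and $V_i=z[ka^i]$. Since $v[a^3]=0$, equation (15) gives
$$t=U_1-U_1U_2+U_1U_2^2+U_1^2U_3-v[a^4]U_1^3+O(|z|^4).$$
By (16), $\rho_v=-tV_1+t^2V_2-t^3V_3+\kappa t^4+O(|z|^5)$. Therefore
$$\begin{aligned}T_v={}&(-U_1-U_1U_2^2+v[a^4]U_1^3)V_1\\&+U_1U_2V_1+U_1^2V_2-U_1^2U_3V_1-2U_1^2U_2V_2-U_1^3V_3+\kappa U_1^4.\end{aligned}$$

We have $N\,EU_1^2=1$. Also $N\,EU_iV_j$ equals $0$ if $i+j\le3$ and $\kappa$ if $i+j=4$. The two cubic terms each have mean $\kappa/N^2$. Fourth moments are sums over pairings, up to $O(N^{-3})$. The first line of $T_v$ thus has mean $O(N^{-3})$, and
$$ET_v=(1+1-1-2-3+3)\kappa N^{-2}+O(N^{-3})=-\kappa N^{-2}+O(N^{-3}).$$

For equiprobable cells, $N_j=(n/K)\{1+o_P(1)\}$ uniformly in $j$. By (17) and (10),
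$$\theta_n^*-\theta_0=-(K/n)^2\{1+o(1)\}+o(n^{-1/2}).$$
So efficiency holds if and only if $K=o(n^{3/4})$. ∎

## Appendix 3: Proof of Theorem 3.2

The marginal density of $W$ is a factor free of $\theta$, and we drop it. Use $R-1$ free coordinates for $q$. Write $\lambda(y;\theta,q)=\log(\Gamma_\theta q)(y)$, with subscripts for derivatives, and put $q_c=\sum_jc_jB_j$. Choose $w_j$ in the support of $B_j$ and set $c_j^*=q(w_j)$. Then $q_{c^*}\to q$ uniformly. The stationarity equations are
$$\Psi_j(\theta,c,F):=K\,F\{B_j\lambda_q(\theta,q_c)\}=0 .$$

**The set $\mathcal C_n$.** Let $\mathcal C_n$ consist of the $F$ with $|(F-P)(h1_I)|\le\gamma_n/K$ for every knot interval $I$ and every $h(y,w)$ that is bounded by $1$ and $K$-Lipschitz in $w\in I$. This set is convex.

Split each $I$ into a fixed number $L$ of equal pieces. By Bernstein's inequality and $K\log n=o(n)$,
$$K\max_{y,\ \text{pieces}}|(F_n-P)(\{y\}\times\text{piece})|\xrightarrow{P}0 .$$
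Approximating $h$ by a constant on each piece costs $O_P(1/L)$ on this scale. Since $L$ is arbitrary, $\Pr(\Omega_n)\to1$ for some $\gamma_n\to0$.

**The maximizer.** The integrands of $\Psi$, $\partial_c\Psi$ and $\partial_\theta\Psi$ are bounded and supported on a bounded number of knot intervals. They are $O(K)$-Lipschitz on each. Let $\epsilon_n\to0$. Uniformly over $\theta\in\Theta_n$, $F\in\mathcal C_n$ and $\max_j|c_j-c_j^*|\le\epsilon_n$, the entries of these arrays change by $o(1)$ when $(\theta,q_c,F)$ is replaced by $(\theta_0,q,P)$. Call the resulting arrays $0$, $-J$ and $b$.

The symmetric matrix $J$ has bounded bandwidth. Its eigenvalues are bounded away from $0$ and $\infty$, by (J) and the $L_2$ stability of B-splines. The inverse of such a matrix has entries decaying geometrically from the diagonal, with constants depending only on the bandwidth and the eigenvalue bounds (Demko, Moss and Smith, 1984). So $J^{-1}$ is bounded as an operator in the maximum norm.

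If $\epsilon_n\to0$ slowly enough, $c\mapsto c+J^{-1}\Psi(\theta,c,F)$ is therefore a contraction of the ball of radius $\epsilon_n$ about $c^*$. Its fixed point $\hat c$ is the maximizer, by concavity. By the implicit function theorem,
$$\partial_\theta\hat c=-(\partial_c\Psi)^{-1}\partial_\theta\Psi=J^{-1}b+o(1)$$
in the maximum norm. This derivative is continuous along segments in $\mathcal C_n$ and uniformly Lipschitz in $\theta$. Thus (A1) and (H$_1$) hold.

**Conditions (A2) and (C).** The least favorable direction is
$$u(w)=-E(\lambda_{qq}\mid W=w)^{-1}E(\lambda_{q\theta}\mid W=w),$$
with derivatives at the true values. It is continuous, so the coefficients $u_j^*=u(w_j)$ satisfy $Ju^*=b+o(1)$. Hence $\partial_\theta q_{\hat c}\to u$ uniformly, and
$$\phi_{\theta,F}=\lambda_\theta+(\partial_\theta q_{\hat c})^T\lambda_q\to\tilde\ell$$
uniformly. This is (A2).

By stationarity, $S_n(\theta)=F_n\lambda_\theta(\theta,q_{\hat c})$. Uniformly on $\Theta_n$, its derivative is $F_n(\lambda_{\theta\theta}+\lambda_{\theta q}u)+o(1)$, with derivatives at the true values. This tends to $-\tilde I$ by the law of large numbers and the information identities, so (C) holds. A consistent root exists as in Section 3.2.1, and Theorem 2.3(c) applies. ∎
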